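# A short proof of the first-order optimality system for Dirichlet boundary control of Navier-Stokes equations with a drag constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of John and Wachsmuth: maximize the lift in a steady Navier-Stokes flow under a bound on the drag, using Dirichlet controls in $L^2(\Gamma)$ with values in a bounded convex set. The domain is bounded, of class $C^2$, and of dimension two or three. We give a short proof of their first-order optimality system at a non-singular local solution that satisfies a linearized Slater condition. The proof includes the construction of the control-to-state mapping, the adjoint representation of its derivative, and the regularity of the adjoint state. The only result quoted from mathematical fluid mechanics is the classical $W^{2,s}$-solvability of the linear Stokes system.

**Keywords.** Optimal control, Navier-Stokes, very weak solutions, drag constraint, necessary optimality conditions, Fredholm alternative.

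**AMS subject classifications.** Primary: 49K20, Secondary: 76D55

## 1 Introduction

This article is concerned with a flow control problem studied by John and Wachsmuth [9]. A body with boundary $\Gamma_b$ is immersed in a viscous fluid, which is controlled by blowing and suction on a part $\Gamma_c\subset\Gamma_b$. The velocity $y$ and the pressure $p$ satisfy

$$
-\nu\Delta y+(y\cdot\nabla)y+\nabla p=0,\quad \operatorname{div}y=0\quad\text{in }\Omega,\qquad y=u\quad\text{on }\Gamma, \tag{1.1}
$$

where $\nu>0$ and the control $u$ vanishes outside $\Gamma_c$. For fixed unit vectors $\vec e_l$ and $\vec e_d$, lift and drag are

$$
-\int_{\Gamma_b}\Big(\nu\frac{\partial y}{\partial\mathbf n}-p\mathbf n\Big)\cdot\vec e_i\,d\gamma,\qquad i\in\{l,d\}. \tag{1.2}
$$

The lift is to be maximized, while the drag must not exceed $D_0$ and $u$ takes values in a bounded, closed, convex set $U\subset\mathbb R^n$ containing $0$. The controls are measured in $L^2(\Gamma)$, so (1.1) is understood in the very weak sense. The data need not be small.

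The main theorem of [9] is the first-order optimality system for this problem. It consists of a multiplier rule [9, Theorem 3.2] and a description of the adjoint state [9, Theorem 3.3]. We prove both parts under the hypotheses made there, namely non-singularity and a linearized Slater condition. The other results of [9], in particular the second-order sufficient condition, are not treated here.

Let us review the earlier work. In [9] the multipliers come from the theorem of Zowe and Kurcyusz [14]. For the control-to-state mapping the authors refer to Casas, Mateos and Raymond [2], and for the adjoint of its derivative to Raymond [13]. Regularity of the state is obtained by splitting off a Stokes flow, interpolating between two scales of boundary data, and bootstrapping. A second bootstrap handles the adjoint state, and both distinguish $n=2$ from $n=3$. The two-dimensional problem is also discussed in [8].

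The methods we use are known. Transposition goes back to Lions and Magenes [11]. For the Stokes and Oseen systems see Giga [5], Amrouche and Rodríguez-Bellido [1], and, in a control setting, Gong, Mateos, Singler and Zhang [6]. Kim [10] proved $L^p$-regularity of very weak solutions for large data, and Lemma 2.4 below is a duality argument of the kind used in that theory. The linearized operator is treated as a compact perturbation of the Stokes operator by Gunzburger, Hou and Svobodny [7]. The implicit function theorem is applied at non-singular solutions in [2]. The separation argument is the textbook one, see Luenberger [12, Chapter 9].

Our contribution is to arrange these tools so that one short lemma replaces the separate analytic steps above. We invert the *adjoint* operator on strong solutions in $W^{2,r}\times W^{1,r}$, where $L^r$ is dual to the Lebesgue space of the states. This turns the state equation into a quadratic equation whose linear part is the identity, and the adjoint representation holds by construction. Invertibility does not depend on the exponent, which gives the regularity of state and adjoint state without interpolation, bootstrapping, or a distinction between dimensions. Finally, there is only one scalar constraint, so its multiplier is found by separating two convex sets in the plane.

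Section 2 contains the analysis of the state equation. The optimality system is derived in Section 3.

## 2 Preliminary results

### 2.1 Notation and the Stokes operator

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded domain with $C^2$ boundary $\Gamma$, outer normal $\mathbf n$, and boundary components $\Gamma_1,\dots,\Gamma_m$. The boundary $\Gamma_b$ of the body is a union of such components and satisfies $\int_{\Gamma_b}\mathbf n\,d\gamma=0$. We write $(\cdot,\cdot)$ and $(\cdot,\cdot)_\Gamma$ for integrals of scalar products over $\Omega$ and $\Gamma$, and $L^s$ for $L^s(\Omega)^n$.

We fix the conjugate exponents

$$
q=\frac{2n}{n-1},\qquad r=\frac{2n}{n+1},
$$

so that $1<r<2$ and $q\ge3\ge n$. The Sobolev and trace theorems give continuous mappings

$$
W^{1,r}(\Omega)\hookrightarrow L^q(\Omega),\qquad W^{1,r}(\Omega)\to L^2(\Gamma). \tag{2.1}
$$

We use the spaces

$$
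\begin{aligned}
\mathbf Y&=\{y\in L^q:\ \operatorname{div}y=0\},\qquad \mathbf V=\{v\in H^1_0(\Omega)^n:\ \operatorname{div}v=0\}\subset\mathbf Y,\\
\mathbf H^0(\Gamma)&=\{u\in L^2(\Gamma)^n:\ \textstyle\int_{\Gamma_j}u\cdot\mathbf n\,d\gamma=0,\ j=1,\dots,m\},\\
X_s&=\{(v,\pi)\in W^{2,s}(\Omega)^n\times W^{1,s}(\Omega):\ \operatorname{div}v=0,\ v|_\Gamma=0,\ \textstyle\int_\Omega\pi\,dx=0\},
\end{aligned}
$$

and the abbreviations

$$
A_0(v,\pi)=-\nu\Delta v+\nabla\pi,\qquad \tau(v,\pi)=\nu\frac{\partial v}{\partial\mathbf n}-\pi\mathbf n .
$$

The following classical result goes back to Cattabriga [3], see [4, Theorem IV.6.1].

**Theorem 2.1.** *Let $1<s<\infty$, $f\in L^s$, and $b\in W^{2-1/s,s}(\Gamma)^n$ with $\int_\Gamma b\cdot\mathbf n\,d\gamma=0$. There is exactly one pair $(v,\pi)\in W^{2,s}(\Omega)^n\times W^{1,s}(\Omega)$ with $A_0(v,\pi)=f$, $\operatorname{div}v=0$, $v|_\Gamma=b$ and $\int_\Omega\pi\,dx=0$. In particular, $A_0:X_s\to L^s$ is an isomorphism.*

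Our analysis rests on the following consequence.

**Lemma 2.2.** *Let $n\le p<\infty$ and $Kv=\sum_jc_j\partial_jv$ with matrices $c_j\in L^p(\Omega)^{n\times n}$. For $1<s<p$, the operator*

$$
X_s\to L^s,\qquad (v,\pi)\mapsto A_0(v,\pi)-Kv,
$$

*is Fredholm of index zero. If it is invertible for one $s\in(1,p)$, then it is invertible for all $s\in(1,p)$.*

*Proof.* Put $1/t=1/s-1/p$. Since $p\ge n$ and $t<\infty$, we have $W^{1,s}(\Omega)\hookrightarrow L^t(\Omega)$. Hence

$$
\|Kv\|_{L^s}\le C\sum_j\|c_j\|_{L^p}\|v\|_{W^{2,s}} .
$$

For bounded coefficients, $K:W^{2,s}(\Omega)^n\to L^s$ is compact by Rellich's theorem. Bounded functions are dense in $L^p(\Omega)$, so in general $K$ is a norm limit of compact operators and thus compact. The first claim follows from Theorem 2.1.

Suppose the operator is invertible for $s_0$. For $s>s_0$ it is injective, because $X_s\subset X_{s_0}$. For $s<s_0$ it is surjective, because its range is closed and contains the dense subspace $L^{s_0}$. At index zero, either property implies invertibility. $\square$

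### 2.2 Very weak formulation

**Definition 2.3.** *A function $y\in L^q$ is a very weak solution of (1.1) for $u\in\mathbf H^0(\Gamma)$ if*

$$
(y,A_0(v,\pi))-((y\cdot\nabla)v,y)+(u,\tau(v,\pi))_\Gamma=0\qquad\forall(v,\pi)\in X_2. \tag{2.2}
$$

Since $u$ has zero flux, adding a constant to $\pi$ does not change (2.2), so every $\pi\in H^1(\Omega)$ may be used. The choices $\pi=0$ and $v=0$ give the two equations of [9, Definition 2.1]. The second one reads

$$
(y,\nabla\pi)=(u\cdot\mathbf n,\pi)_\Gamma\qquad\forall\pi\in H^1(\Omega), \tag{2.3}
$$

and it implies $y\in\mathbf Y$.

#### 2.2.1 More regular solutions

The next lemma is needed only for the adjoint state in Theorem 3.2.

**Lemma 2.4.** *Let $y$ be a very weak solution for $u\in\mathbf H^0(\Gamma)\cap L^\infty(\Gamma)^n$. Then $y\in L^p$ for all $p<\infty$.*

*Proof.* Put $B(v,\pi)=A_0(v,\pi)-(y\cdot\nabla)v$, and suppose that $B(v,\pi)=0$ with $(v,\pi)\in X_2$. Then $v$ is bounded, so $|v|^2\in H^1_0(\Omega)$. Multiplying by $v$ and using (2.3), we get

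$$
\nu\|\nabla v\|_{L^2}^2=((y\cdot\nabla)v,v)=\tfrac12(y,\nabla|v|^2)=0 .
$$

Thus $v=0$ and then $\pi=0$. By Lemma 2.2 with $p=q$, the operator $B:X_s\to L^s$ is invertible for all $s\in(1,2]$.

Given $f\in L^2$, test (2.2) with $(v,\pi)=B^{-1}f\in X_2$. The trace theorem yields

$$
|(y,f)|=|(u,\tau(v,\pi))_\Gamma|\le C_s\|u\|_{L^\infty(\Gamma)}\|(v,\pi)\|_{X_s}\le C_s'\|f\|_{L^s}.
$$

Hence $y\in L^{s/(s-1)}$ for every $s\in(1,2]$. $\square$

### 2.3 Regularity assumption

Fix a very weak solution $\bar y$ for $\bar u\in\mathbf H^0(\Gamma)$, and define

$$
Mv=(\nabla v+\nabla v^T)\bar y,\qquad A(v,\pi)=A_0(v,\pi)-Mv .
$$

Then

$$
(z,Mv)=((\bar y\cdot\nabla)v,z)+((z\cdot\nabla)v,\bar y), \tag{2.4}
$$

so $A$ is the formal adjoint of the Navier-Stokes operator linearized at $\bar y$.

**Definition 2.5.** *The pair $(\bar y,\bar u)$ is non-singular if $z=0$ is the only $z\in L^q$ with*

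$$
(z,A(v,\pi))=0\qquad\forall(v,\pi)\in X_2. \tag{2.5}
$$

Equation (2.5) is the very weak form of the linearized system with zero force and zero boundary values, and it forces $z\in\mathbf Y$. In [9, Definition 2.6] that system is required to be uniquely solvable for all data, with continuous dependence. Every pair that is non-singular in that sense is therefore non-singular in ours.

**Theorem 2.6.** *Let $(\bar y,\bar u)$ be non-singular. Then $A:X_r\to L^r$ is an isomorphism. There are open neighborhoods $\mathcal O(\bar u)\subset\mathbf H^0(\Gamma)$ and $\mathcal O(\bar y)\subset\mathbf Y$ and a $C^\infty$ mapping $S:\mathcal O(\bar u)\to\mathcal O(\bar y)$ such that $S(u)$ is the only very weak solution for $u$ in $\mathcal O(\bar y)$. Moreover,*

$$
(S'(\bar u)h,A(v,\pi))=-(h,\tau(v,\pi))_\Gamma\qquad\forall h\in\mathbf H^0(\Gamma),\ (v,\pi)\in X_r. \tag{2.6}
$$

*Proof.* By Lemma 2.2 with $p=q$, the operator $A:X_r\to L^r$ has closed range and index zero. Any $z\in L^q=(L^r)'$ that annihilates the range satisfies (2.5), because $X_2\subset X_r$, and so it vanishes. Hence $A$ is an isomorphism.

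We can therefore define $Q(z,w)\in L^q$ and $Rh\in L^q$, for $z,w\in L^q$ and $h\in\mathbf H^0(\Gamma)$, by

$$
(Q(z,w),A(v,\pi))=((z\cdot\nabla)v,w),\qquad (Rh,A(v,\pi))=-(h,\tau(v,\pi))_\Gamma\qquad\forall(v,\pi)\in X_r .
$$

Indeed, by (2.1) and $q\ge3$, the right-hand sides are bounded by

$$
C\|z\|_{L^q}\|w\|_{L^q}\|(v,\pi)\|_{X_r}\qquad\text{and}\qquad C\|h\|_{L^2(\Gamma)}\|(v,\pi)\|_{X_r}.
$$

Thus $Q$ is a bounded bilinear mapping and $R$ is a bounded linear one.

Subtract (2.2) for $(\bar y,\bar u)$ from (2.2) for $(\bar y+z,\bar u+h)$. By (2.4), $\bar y+z$ is a very weak solution for $\bar u+h$ if and only if

$$
(z,A(v,\pi))=((z\cdot\nabla)v,z)-(h,\tau(v,\pi))_\Gamma\qquad\forall(v,\pi)\in X_2 .
$$

This says that $z-Q(z,z)-Rh$ satisfies (2.5), which by non-singularity is equivalent to

$$
z-Q(z,z)-Rh=0 .
$$

The left-hand side is a continuous polynomial on $L^q\times\mathbf H^0(\Gamma)$. It vanishes at the origin, and its $z$-derivative there is the identity. The implicit function theorem gives a locally unique $C^\infty$ solution $z(h)$ with $z(0)=0$ and $z'(0)=R$. We set $S(\bar u+h)=\bar y+z(h)$. These values are very weak solutions, so they lie in the closed subspace $\mathbf Y$ of $L^q$. Equation (2.6) is the definition of $R$. $\square$

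### 2.4 Reformulation of the boundary integrals

For $i\in\{l,d\}$, let $\varphi_i$ be the Stokes velocity with zero force and with boundary values $\vec e_i$ on $\Gamma_b$ and $0$ elsewhere. These data are locally constant and have zero flux. By Theorem 2.1, $\varphi_i\in W^{2,s}(\Omega)^n$ for all $s<\infty$, and hence $\varphi_i\in C^1(\bar\Omega)^n$. As in [9, (2.10)], lift and drag are defined by

$$
f_i(y,u)=\nu(y,\Delta\varphi_i)+((y\cdot\nabla)\varphi_i,y)-\int_\Gamma\Big(\nu u\cdot\frac{\partial\varphi_i}{\partial\mathbf n}+(u\cdot\mathbf n)(\varphi_i\cdot u)\Big)d\gamma .
$$

For smooth solutions this equals (1.2), as one sees by multiplying (1.1) by $\varphi_i$ and integrating by parts.

Each $f_i$ is a continuous polynomial of degree two on $\mathbf Y\times\mathbf H^0(\Gamma)$ and is therefore smooth. Its partial derivatives at $(\bar y,\bar u)$ are represented by

$$
f'_{i,y}=\nu\Delta\varphi_i+M\varphi_i\in L^q,\qquad
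f'_{i,u}=-\nu\frac{\partial\varphi_i}{\partial\mathbf n}-(\varphi_i\cdot\bar u)\mathbf n-(\bar u\cdot\mathbf n)\varphi_i\in L^2(\Gamma)^n. \tag{2.7}
$$

## 3 The optimal control problem

Let $\alpha\ge0$. Problem **(P)** is to minimize

$$
J(y,u)=-f_l(y,u)+\frac\alpha2\|u\|_{L^2(\Gamma)}^2
$$

subject to the state equation (2.2), the drag constraint $f_d(y,u)\le D_0$, and

$$
u\in U_{ad}=\{u\in\mathbf H^0(\Gamma):\ u(x)\in U\text{ a.e. on }\Gamma_c,\ u(x)=0\text{ a.e. on }\Gamma\setminus\Gamma_c\}.
$$

A pair that satisfies these constraints is called admissible. It is a local solution if it minimizes $J$ among the admissible pairs in one of its neighborhoods in $\mathbf Y\times\mathbf H^0(\Gamma)$.

### 3.1 First order necessary optimality conditions

Let $(\bar y,\bar u)$ be a non-singular local solution. The linearized Slater condition asks for some $\tilde u\in U_{ad}$ with

$$
f_d(\bar y,\bar u)+f_d'(\bar y,\bar u)\big(S'(\bar u)(\tilde u-\bar u),\,\tilde u-\bar u\big)<D_0. \tag{3.1}
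$$

This is condition (3.10) of [9] in its usual meaning: the linearized state equation holds for the increments, and the linearized drag constraint holds strictly. We do not need $\tilde u\in\mathcal O(\bar u)$.

**Theorem 3.1** (cf. [9, Theorem 3.2]). *Let $(\bar y,\bar u)$ be a non-singular local solution of* **(P)** *that satisfies (3.1). Then there are $\xi\ge0$ and $\theta\in\mathbf Y'$ such that*

$$
\theta=-f'_{l,y}+\xi f'_{d,y}, \tag{3.2a}
$$

$$
\big(\alpha\bar u-f'_{l,u}+\xi f'_{d,u}+S'(\bar u)^*\theta,\ u-\bar u\big)_{L^2(\Gamma_c)}\ge0\qquad\forall u\in U_{ad}, \tag{3.2b}
$$

$$
\xi\,(f_d(\bar y,\bar u)-D_0)=0,\qquad f_d(\bar y,\bar u)\le D_0. \tag{3.2c}
$$

*Proof.* By Theorem 2.6, the functions $j(u)=J(S(u),u)$ and $g(u)=f_d(S(u),u)-D_0$ are differentiable near $\bar u$, and $g(\bar u)\le0$. Consider the affine functions

$$
a(u)=j'(\bar u)(u-\bar u),\qquad b(u)=g(\bar u)+g'(\bar u)(u-\bar u).
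$$

Let $u\in U_{ad}$ with $b(u)<0$, and put $u_t=\bar u+t(u-\bar u)$. For small $t>0$ we have $u_t\in U_{ad}\cap\mathcal O(\bar u)$ and

$$
g(u_t)=(1-t)g(\bar u)+t\,b(u)+o(t)<0 .
$$

So the pairs $(S(u_t),u_t)$ are admissible, and they converge to $(\bar y,\bar u)$ as $t\downarrow0$. Local optimality gives $j(u_t)\ge j(\bar u)$ for small $t$, and hence $a(u)\ge0$.

Consequently, the convex set $\{(a(u),b(u)):u\in U_{ad}\}\subset\mathbb R^2$ does not meet the open quadrant $(-\infty,0)^2$. A separating line yields $\mu,\xi\ge0$, not both zero, with

$$
\mu\,a(u)+\xi\,b(u)\ge0\qquad\forall u\in U_{ad}.
$$

Condition (3.1) says that $b(\tilde u)<0$. This excludes $\mu=0$, and we normalize $\mu=1$. The choice $u=\bar u$ gives $\xi g(\bar u)\ge0$, so $\xi g(\bar u)=0$, which is (3.2c). The inequality now reads

$$
(j'(\bar u)+\xi g'(\bar u))(u-\bar u)\ge0\qquad\forall u\in U_{ad}.
$$

Define $\theta$ by (3.2a). Since $u-\bar u$ vanishes outside $\Gamma_c$, the chain rule turns the last inequality into (3.2b). $\square$

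### 3.2 The adjoint equation

It remains to describe $S'(\bar u)^*\theta$. By the Hahn-Banach theorem, every $\theta\in\mathbf Y'$ is represented by a function in $L^r$, which we also denote by $\theta$. For the multiplier (3.2a) we take the representative given by (2.7).

**Theorem 3.2** (cf. [9, Theorem 3.3]). *Let $(\bar y,\bar u)$ be non-singular with $\bar u\in U_{ad}$, and let $\theta\in\mathbf Y'$. Then the equation*

$$
\int_\Omega\big(\nu\nabla\lambda:\nabla v-(\bar y\cdot\nabla)\lambda\cdot v-(v\cdot\nabla)\lambda\cdot\bar y\big)\,dx=(\theta,v)\qquad\forall v\in\mathbf V \tag{3.3}
$$

*has a unique solution $\lambda\in\mathbf V$. With its associated pressure $\pi$, it satisfies $(\lambda,\pi)\in X_r$ and*

$$
S'(\bar u)^*\theta=-\Big(\nu\frac{\partial\lambda}{\partial\mathbf n}-\pi\mathbf n\Big)\qquad\text{in }\mathbf H^0(\Gamma)'. \tag{3.4}
$$

*If $\theta$ is the multiplier (3.2a), then $\lambda\in W^{2,s}(\Omega)^n$ and $\pi\in W^{1,s}(\Omega)$ for all $s<\infty$.*

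*Proof.* Put $(\lambda,\pi)=A^{-1}\theta\in X_r$. Then (3.4) is (2.6). By (2.1), every $(w,\rho)\in X_r$ has $w\in\mathbf V$ and $\rho\in L^2(\Omega)$, and integration by parts gives

$$
(A_0(w,\rho),v)=\nu(\nabla w,\nabla v)\qquad\forall v\in\mathbf V. \tag{3.5}
$$

Together with (2.4), this shows that $\lambda$ solves (3.3).

Since $U$ is bounded, Lemma 2.4 gives $\bar y\in L^p$ for all $p<\infty$. As $A$ is invertible for the exponent $r$, Lemma 2.2 shows that $A:X_s\to L^s$ is invertible for all $s\in(1,\infty)$. By (2.7), the multiplier (3.2a) lies in each of these spaces $L^s$. For this $\theta$ we conclude that $(\lambda,\pi)\in X_s$ for all $s\in(1,\infty)$.

For uniqueness, let $\lambda_0\in\mathbf V$ solve (3.3) with $\theta=0$. Since $r<2$ and $\bar y\in L^p$ for all $p<\infty$, we have $M\lambda_0\in L^r$. Let $(w,\rho)=A_0^{-1}M\lambda_0\in X_r$. By (3.3) and (3.5), $(\nabla(w-\lambda_0),\nabla v)=0$ for all $v\in\mathbf V$, so $w=\lambda_0$. Thus $A(\lambda_0,\rho)=0$, and $\lambda_0=0$. $\square$

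Inserting (3.4) into (3.2b), we obtain the variational inequality in terms of the adjoint state:

$$
\Big(\alpha\bar u-f'_{l,u}+\xi f'_{d,u}-\nu\frac{\partial\lambda}{\partial\mathbf n}+\pi\mathbf n,\ u-\bar u\Big)_{L^2(\Gamma_c)}\ge0\qquad\forall u\in U_{ad}.
$$
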